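# An $O(\log n/\log\log n)$-thin Spanning Tree for All Metrics at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a tree $T$ drawn by maximum entropy rounding from any point $z$ of the spanning tree polytope satisfies, with high probability, $d(T)\le O(\log n/\log\log n)\cdot d(z)$ for *all* symmetric metrics $d$ on the $n$ vertices simultaneously. Equivalently, $T$ can be routed in $z$ as a multicommodity flow with this congestion. Asadpour, Goemans, Mądry, Oveis Gharan and Saberi proved the same bound for cuts. For general metrics, the best bound we know of was $O(\log n)$, which follows from the recent proof of the strong thin tree conjecture and the flow–cut gap.

The new bound is optimal: for infinitely many $n$, there is a $z$ for which no tree does asymptotically better. Our proof bypasses cuts. It rests on a system of detours that are spread out along almost all of their length.

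## 1 Introduction

Thin trees and maximum entropy rounding were brought together by Asadpour, Goemans, Mądry, Oveis Gharan and Saberi [4] in their work on the asymmetric traveling salesman problem. Given a fractional spanning tree $z$, they sample a tree $T$ that crosses every cut at most $O(\log n/\log\log n)$ times as often as $z$ does. They conjectured that some tree achieves a constant. Anari and Oveis Gharan [2] obtained $\mathrm{poly}(\log\log n)$, and two recent manuscripts of OpenAI [15, 16] obtain a constant, together with a polynomial-time construction. For cuts, then, the sampled tree has been superseded.

Cuts are a special kind of metric, and in this paper we ask for the same guarantee against every metric. Formally, we want a tree $T$, chosen from $z$ alone, such that
$$\sum_{\{u,v\}\in T} d(u,v)\ \le\ \alpha\sum_{\{u,v\}} z_{\{u,v\}}\,d(u,v)\qquad\text{for every metric } d. \tag{1}$$
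Such a tree is a rounding of $z$ that remains good when the distances are chosen afterwards, by an adversary who has seen it.

Every metric embeds into $\ell_1$ with distortion $O(\log n)$ [5, 12], and every $\ell_1$ metric is a nonnegative combination of cuts. Hence the analysis of [4] gives $\alpha=O(\log^2 n/\log\log n)$, and the strong thin tree theorem gives $\alpha=O(\log n)$. This route cannot go further, since the embedding bound is tight.

We prove that the tree of [4], with no modification, satisfies (1) with $\alpha=O(\log n/\log\log n)$ with high probability (Theorem 6.2). We also prove that, in the worst case, no tree and no tour does asymptotically better (Theorem 4.3). So maximum entropy rounding is an optimal rounding scheme for spanning trees when the metric is unknown, and its ratio is the true answer to that problem.

The result has three algorithmic consequences.

1. The sampled tree comes with a multicommodity flow that certifies its thinness and can be checked in polynomial time (Theorem 6.3). By contrast, verifying thinness for cuts is coNP-complete [14]. The lack of certificates was raised by Klein and Olver [11].
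2. Minimizing the worst-case length of a tour over a set of metrics, given by an optimization oracle, admits an $O(\log n/\log\log n)$-approximation, however large the set is (Corollary 6.4).
3. Every undirected network with minimum cut $\lambda$ carries a ring through all its nodes with bandwidth $\Omega(\lambda\log\log n/\log n)$, and this is tight (Corollary 6.5).

All metrics in this paper are symmetric. We make no claim about directed metrics, and we have not tried to optimize constants.

### 1.1 Metric-Thin Spanning Trees

We call a tree satisfying (1) *$\alpha$-metric-thin*. By linear programming duality, this means that one unit of flow can be sent between the ends of every tree edge, simultaneously, within capacities $\alpha z$. Note that a tree edge $f$ cannot simply be routed on itself, because $z_f$ may be tiny.

For a single metric, (1) follows from a Chernoff bound, as no distance exceeds the sum on its right-hand side. For cuts, the proof in [4] takes a union bound, using the fact that there are few small cuts. Metrics admit no such count. Indeed, when the entries of $z$ are small, the adversary can lengthen exactly the edges of $T$ at almost no cost. The only thing that stops him is the triangle inequality along other routes, so we must find those routes.

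### 1.2 Routing a Sampled Tree

Before $T$ is sampled, we fix for every edge $f$ a random path between its ends, which we call a *detour*. We arrange that the expected load on each edge $e$ is $O(\log n/\log\log n)\cdot z_e$. This alone is not enough. One detour may load $e$ with many times $z_e$, and the total load is then poorly concentrated.

We therefore split each detour into two parts. The *spread* part loads every edge $e$ with at most $z_e/\log n$, so a Chernoff bound applies to it. The *concentrated* part may load $e$ with up to about $z_e\log^{0.9}n$, but its expected load is smaller by a power of $\log n$.

The concentrated parts may still overload some edges, and we deal with them on the dual side. If the adversary makes an edge long, he must also lengthen a second family of detours, which never load any edge $e'$ with more than $2z_{e'}$. We charge his gain to these. A covering argument shows that each tree edge charges each point only a bounded amount, and this restores concentration.

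The detours themselves are built in a random sample of the graph, one distance scale at a time. An edge without a short detour lies in a subgraph of large girth. Either that subgraph is sparse, or it contains many well-separated paths.

Several ingredients are adapted from earlier work.

- The passage from lengths to congestion by a minimax argument is due to Räcke [19]; see also [3].
- Charging an edge through its role in a random sample is in the spirit of Karger, Klein and Tarjan [10].
- The use of girth and of clustering by scales comes from the theory of sparse and light spanners [1, 6].
- The telescoping of ball sizes is as in Fakcharoenphol, Rao and Talwar [8].
- Lemma 5.3 uses Maurey's empirical method [18].
- The path counting in Lemma 8.1 resembles arguments of Conlon, Janzer and Lee [7].

---

**Algorithm 1** Rounding for all metrics at once.

**Input:** A point $z$ in the spanning tree polytope.

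**Output:** A spanning tree $T$, a multicommodity flow routing $T$ within $O(\log n/\log\log n)\cdot z$, and a Hamiltonian cycle $H$.

1. Compute an exponential distribution on spanning trees whose marginals are at most $1.2z$. (See Section 3.)
2. Sample $T$ from this distribution.
3. By linear programming, find a routing of $T$ of minimum congestion with respect to $z$. If the congestion exceeds the bound of Theorem 6.2, return to Step 2. (See Section 4.)
4. Double $T$ and shortcut an Eulerian walk to obtain $H$.

---

Section 2 fixes notation, and Section 3 recalls what we need about maximum entropy sampling. Section 4 defines metric-thin trees and proves the lower bound. Section 5 states the existence of the detours and derives two concentration bounds, from which Section 6 obtains the main theorem. The last two sections construct the detours. The detours are used only in the analysis.

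## 2 Notation

Let $V$ be a set of $n\ge3$ vertices, and let $P$ be the spanning tree polytope of the complete graph on $V$. For $z\in P$, we write $E$ for the support of $z$ and $G=(V,E)$ for the resulting connected simple graph. Paths are simple.

A *metric* is a symmetric function $d:V\times V\to\mathbb R_{\ge0}$ that vanishes on the diagonal and satisfies the triangle inequality. Distinct points may be at distance zero. For a set $F$ of pairs, $d(F)=\sum_{e\in F}d(e)$. For a vector $y$ indexed by pairs, $d(y)=\sum_e y_e\,d(e)$. We use the same conventions for edge lengths $\ell$.

Logarithms are natural unless a base is shown, and we put
$$L=\log n,\qquad \beta=\frac{L}{\log L}.$$
The letter $C$ stands for an absolute constant whose value may change from line to line. The phrase "$n$ is large" means that $n$ exceeds an absolute constant.

## 3 The Held–Karp Relaxation and Maximum Entropy Sampling

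The symmetric Held–Karp polytope consists of the vectors $x\ge0$ with $x(\delta(v))=2$ for all $v\in V$ and $x(\delta(U))\ge2$ for all $\emptyset\ne U\subsetneq V$. Here $\delta(U)$ is the set of pairs with exactly one end in $U$. For every such $x$, the vector $(1-1/n)x$ belongs to $P$ [4, Lemma 3.1].

We will use only one property of the sampled tree.

**Definition 3.1** *A random set $T\subseteq E$ is* dominated by $z$ *if $\Pr[F\subseteq T]\le\prod_{e\in F}2z_e$ for all $F\subseteq E$.*

**Theorem 3.2 ([4, Theorem 5.2, Section 5.3 and Lemma 5.4])** *Given a rational $z\in P$, one can sample in polynomial time, from an exponential distribution, a spanning tree $T\subseteq E$ whose edge marginals are at most $1.2z$ and whose edges are negatively correlated. In particular, $T$ is dominated by $z$.*

Domination gives the usual bound on exponential moments.

**Lemma 3.3** *Let $T$ be dominated by $z$, let $y\in[0,1]^E$ and let $\theta\ge0$. Then*
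$$\mathrm E\Big[\exp\Big(\theta\sum_{f\in T}y_f\Big)\Big]\le\exp\Big(2\exp(\theta)\sum_f z_fy_f\Big).$$

**Proof:** By convexity, $u_f:=\exp(\theta y_f)-1$ lies between $0$ and $\exp(\theta)y_f$. Expanding the product $\prod_{f\in T}(1+u_f)$ shows that its expectation is
$$\sum_{F\subseteq E}\Pr[F\subseteq T]\prod_{f\in F}u_f\ \le\ \prod_f(1+2z_fu_f)\ \le\ \exp\Big(2\sum_f z_fu_f\Big).\qquad\square$$

## 4 Metric-Thin Trees and Multicommodity Flows

**Definition 4.1** *A set $H$ of pairs of vertices is* $\alpha$-metric-thin *with respect to $z$ if $d(H)\le\alpha\,d(z)$ for every metric $d$.*

Taking $d$ to be a cut metric shows that an $\alpha$-metric-thin tree is $\alpha$-thin in the sense of [4]. The following equivalence is classical [17].

**Lemma 4.2** *A set $H$ is $\alpha$-metric-thin with respect to $z$ if and only if one unit of flow can be sent in $G$ between the ends of every pair of $H$, so that the total flow on each edge $e$ is at most $\alpha z_e$.*

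**Proof:** If the flow exists, apply the triangle inequality along each of its paths. If it does not, then by linear programming duality there are lengths $\ell\ge0$ on $E$ whose shortest path metric $d$ satisfies $d(H)>\alpha\,\ell(z)\ge\alpha\,d(z)$. □

We now show that $\beta$ is a lower bound. It holds even for trees and tours that use pairs outside the support.

**Theorem 4.3** *For infinitely many $n$, there is a point $x$ of the Held–Karp polytope with the following property. For every spanning tree or Hamiltonian cycle $H$ of the complete graph on $V$, there is a metric $d$ with $d(x)>0$ and $d(H)\ge\Omega(\beta)\,d(x)$.*

**Proof:** For distinct primes $p,q\equiv1\pmod 4$ with $q$ sufficiently large compared to $p$, say $q>p^{10}$, Lubotzky, Phillips and Sarnak [13] construct a connected $(p+1)$-regular Cayley graph with $n=\Theta(q^3)$ vertices and girth at least $2\log_p q$. Choose $p$ between $\log q$ and $2\log q$. We obtain a graph of degree $k=\Theta(L)$ and girth at least $g$, where $g=\Theta(\beta)$ and $1\le g\le k$.

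A connected vertex-transitive graph of degree $k$ is $k$-edge-connected [9, Section 3.3]. Thus the vector $x$ that equals $2/k$ on every edge is in the Held–Karp polytope.

For each pair of $H$ whose ends are joined by a path with fewer than $g/2$ edges, select one edge of that path. Give the selected edges length $g$ and all other edges length $1$, and let $d$ be the shortest path metric.

Every pair of $H$ is at distance at least $g/2$. This is clear if no such path joins it. Otherwise, that path has length at least $g$, and by the girth bound any other path joining the pair has more than $g/2$ edges. Hence $d(H)\ge(n-1)g/2$. On the other hand, at most $n$ edges were selected, so $d(x)\le n+(2/k)gn\le3n$. □

Since $z=(1-1/n)x$ lies in $P$, the same lower bound holds with respect to $z$.

## 5 Detours and Concentration Bounds

A *marked path* is a path in which every edge is labeled either *spread* or *concentrated*. The following theorem is proved in Sections 7 and 8. From now on,
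$$k=\lceil L^{0.9}\rceil+1.$$

**Theorem 5.1** *There is an absolute constant $A$ such that the following holds for large $n$ and every $z\in P$. For each $f\in E$, there are a random path $Q_f$ and a random marked path $P_f$ in $G$, both joining the ends of $f$, with the properties below. Let $g_f(e)$ be the probability that $e\in Q_f$. Let $s_f(e)$ and $b_f(e)$ be the probabilities that $e$ is a spread edge and a concentrated edge of $P_f$, respectively. Then, for all $e,f\in E$,*
$$g_f(e)\le2z_e,\qquad\quad \sum_{f'}z_{f'}\,g_{f'}(e)\le AL^2z_e, \tag{2}$$
$$s_f(e)\le z_e/L,\qquad \sum_{f'}z_{f'}\,s_{f'}(e)\le A\beta z_e, \tag{3}$$
$$b_f(e)\le kz_e,\qquad\quad \sum_{f'}z_{f'}\,b_{f'}(e)\le AL^{0.8}z_e. \tag{4}$$

In the rest of this section, $n$ is large, $T$ is dominated by $z$, and the paths are those of Theorem 5.1. They do not depend on $T$.

### 5.1 The Spread Parts

**Lemma 5.2** *With probability at least $1-n^{-3}$, every $e\in E$ satisfies $\sum_{f\in T}s_f(e)\le(6A\beta+5)z_e$.*

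**Proof:** Fix $e$ and let $y_f=L\,s_f(e)/z_e$. By (3), we have $y_f\in[0,1]$ and $\sum_f z_fy_f\le AL\beta$. Lemma 3.3 with $\theta=1$ and Markov's inequality give
$$\Pr\Big[\sum_{f\in T}y_f>6AL\beta+5L\Big]\le n^{-5}.$$
A union bound over $e$ finishes the proof. □

### 5.2 The Concentrated Parts

Fix an edge $e'$, and think of the edges $e$ whose paths $Q_e$ may pass through $e'$. The next lemma bounds the number of edges of $T$ whose concentrated parts meet any given fractional subset of these edges. The truncation at $1$ is essential to the argument.

**Lemma 5.3** *With probability at least $1-n^{-3}$, the following holds. For every $e'\in E$ and every $a\in\mathbb R^E$ such that $0\le a_e\le g_e(e')/z_{e'}$ for all $e$,*
$$\sum_{f\in T}\min\Big\{1,\sum_e b_f(e)\,a_e\Big\}\ \le\ 140\,\beta\Big(1+\sum_e z_ea_e\Big). \tag{5}$$

**Proof:** Fix $e'$. Let $\nu_e=z_e\,g_e(e')/z_{e'}$. By (2), these numbers sum to at most $AL^2$. Add a dummy symbol $*$, with $\nu_*\ge1$ chosen so that the total is $W=AL^2+1$. Then $\nu/W$ is a probability distribution on $E\cup\{*\}$.

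Put $y_f(e)=b_f(e)/(kz_e)$ and $y_f(*)=0$. By (4), we have $y_f(e)\in[0,1]$ and $\sum_f z_fy_f(e)\le AL^{0.8}/k$. For an integer $j\ge1$ and a sequence $\sigma=(e_1,\dots,e_{kj})$ of symbols, define
$$X(\sigma)=\sum_{f\in T}\min\Big\{1,\sum_{i=1}^{kj}y_f(e_i)\Big\}.$$
Let $\theta=0.1\log L$. Let $Z_{e',j}$ be the average of $\exp(\theta X(\sigma))$ when the entries of $\sigma$ are drawn independently from $\nu/W$. This is a function of $T$.

For each fixed $\sigma$, Lemma 3.3 gives
$$\mathrm E_T[\exp(\theta X(\sigma))]\le\exp\big(2L^{0.1}\cdot jAL^{0.8}\big)\le\exp(jL).$$
Hence $\Pr[Z_{e',j}>\exp(6jL)]\le n^{-5j}$. Summing over $e'$ and $j$, we see that with probability at least $1-n^{-3}$,
$$Z_{e',j}\le\exp(6jL)\qquad\text{for all } e' \text{ and } j.$$

Suppose that this event occurs, and let $a$ be as in the statement. Put $w=\sum_e z_ea_e$ and $j=\lfloor w\rfloor+1$. Define a distribution $\pi$ by $\pi_e=z_ea_e/j$ and $\pi_*=1-w/j$, and now draw the $kj$ entries of $\sigma$ independently from $\pi$.

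Writing $Y_f=\sum_e b_f(e)a_e$, we have $\mathrm E_\pi[y_f(e_i)]=Y_f/(kj)$. Therefore
$$\mathrm E_\pi\Big[\min\Big\{1,\sum_i y_f(e_i)\Big\}\Big]\ \ge\ \mathrm E_\pi\Big[1-\prod_i\big(1-y_f(e_i)\big)\Big]\ \ge\ 1-\exp(-Y_f)\ \ge\ \tfrac12\min\{1,Y_f\}.$$
So the left-hand side of (5) is at most $2\,\mathrm E_\pi[X(\sigma)]$.

Finally, $\pi\le\nu=W\cdot(\nu/W)$ coordinatewise, and $k\log W\le L$. By Jensen's inequality,
$$\exp\big(\theta\,\mathrm E_\pi[X(\sigma)]\big)\ \le\ \mathrm E_\pi\big[\exp(\theta X(\sigma))\big]\ \le\ W^{kj}Z_{e',j}\ \le\ \exp(7jL).$$
The left-hand side of (5) is thus at most $14jL/\theta=140\beta j\le140\beta(1+w)$. □

## 6 Establishing Metric Thinness of the Sampled Tree

We first show that the two events of Section 5 control every metric. This step involves no randomness in $T$.

**Lemma 6.1** *If $T\subseteq E$ satisfies the conclusions of Lemmas 5.2 and 5.3, then $d(T)\le C\beta\,d(z)$ for every metric $d$.*

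**Proof:** We view each edge $e'=\{p,q\}$ as a segment of length $d(e')$, with a fixed choice of its first end $p$. Let $\Omega$ be the set of points $\omega=(e',\tau)$ with $e'\in E$ and $0\le\tau\le d(e')$. For a vertex $v$, put
$$d(v,\omega)=\min\{d(v,p)+\tau,\ d(v,q)+d(e')-\tau\}.$$
The triangle inequality for $d$ implies that
$$|d(u,\omega)-d(u,v)|\le d(v,\omega)\qquad\text{for all } u,v\in V. \tag{6}$$
Let $\mu$ be the measure on $\Omega$ that equals $z_{e'}$ times length on the segment $e'$. Thus $\mu(\Omega)=d(z)$.

For each $e\in E$, let $o(e)$ be its first end, and let $B_e=\{\omega: d(o(e),\omega)<d(e)\}$. The path $Q_e$ starts at $o(e)$ and has length at least $d(e)$. Its initial portion of length $d(e)$ lies in $B_e$, except for one point. Consequently, the function that takes the value $g_e(e')/z_{e'}$ at each $(e',\tau)\in B_e$, and vanishes elsewhere, has integral at least $d(e)$. Scaling it down, we obtain a function $a_e$ supported on $B_e$ such that
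$$0\le a_e(e',\tau)\le\frac{g_e(e')}{z_{e'}}\le2,\qquad\int a_e\,\mathrm d\mu=d(e). \tag{7}$$

Now fix $f=\{u,v\}\in E$ and an outcome of $P_f$. Let $P^s$ and $P^b$ be its sets of spread and concentrated edges. As we move along the path, the distance from $u$ goes from $0$ to $d(f)$. A spread edge $e$ changes it by at most $d(e)$. Along a concentrated edge $e$, it stays in the closure of the open interval
$$I_e=\big(d(u,o(e))-d(e),\ d(u,o(e))+d(e)\big).$$
Hence $d(f)$ is at most $d(P^s)$ plus the length of $\bigcup_{e\in P^b}I_e$.

Choose a minimal subset $P^*\subseteq P^b$ whose intervals have the same union. By minimality, no real number lies in three of these intervals. By (6), $\omega\in B_e$ implies $d(u,\omega)\in I_e$. So each $\omega$ lies in at most two of the sets $B_e$ with $e\in P^*$, and $\sum_{e\in P^*}a_e(\omega)\le4$. Using (7), we get
$$d(f)-d(P^s)\ \le\ 2\sum_{e\in P^*}d(e)\ =\ 2\int\sum_{e\in P^*}a_e\,\mathrm d\mu\ \le\ 8\int\min\Big\{1,\sum_{e\in P^b}a_e\Big\}\,\mathrm d\mu.$$
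Take expectations over $P_f$. Since $\min\{1,\cdot\}$ is concave,
$$d(f)\ \le\ \sum_e s_f(e)\,d(e)+8\int\min\Big\{1,\sum_e b_f(e)\,a_e(\omega)\Big\}\,\mathrm d\mu(\omega).$$

We sum this over $f\in T$. By Lemma 5.2, the first terms contribute at most $(6A\beta+5)\,d(z)$. By (7), inequality (5) applies to the vector $(a_e(\omega))_{e\in E}$ for every $\omega$. So the second terms contribute at most
$$8\cdot140\,\beta\int\Big(1+\sum_e z_ea_e(\omega)\Big)\,\mathrm d\mu(\omega)\ =\ 8\cdot140\,\beta\cdot2\,d(z).\qquad\square$$

We can now prove the main theorem.

**Theorem 6.2** *There is an absolute constant $C_0$ such that the following holds for all $n\ge3$ and $z\in P$. If $T\subseteq E$ is a random set dominated by $z$, then with probability at least $1-n^{-2}$,*
$$d(T)\ \le\ C_0\,\frac{\log n}{\log\log n}\;d(z)\qquad\text{for every metric } d.$$
*In particular, this holds for the maximum entropy tree of Theorem 3.2.*

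**Proof:** For large $n$, combine Lemmas 5.2, 5.3 and 6.1. For bounded $n$, note that $d(u,v)\le d(S)$ for every spanning tree $S$ and all $u,v$. Averaging gives $d(u,v)\le d(z)$, so $d(T)\le n^2d(z)$ always. □

**Theorem 6.3** *On a rational input $z\in P$, Algorithm 1 runs in expected polynomial time. It returns a spanning tree $T$ of $G$, a multicommodity flow certifying that $T$ is $C_0\beta$-metric-thin, and a Hamiltonian cycle $H$ that is $2C_0\beta$-metric-thin.*

**Proof:** By Theorem 6.2 and Lemma 4.2, each execution of Step 3 succeeds with probability at least $1-n^{-2}$. The shortcutting in Step 4 does not depend on any metric, and it gives $d(H)\le2d(T)$ for all of them. □

We turn to the two applications. In the *min–max TSP*, we are given a set $\mathcal D$ of metrics and seek a Hamiltonian cycle $H$ minimizing $\max_{d\in\mathcal D}d(H)$. We assume an oracle that, for a rational $x\ge0$, returns some $d\in\mathcal D$ maximizing $d(x)$. Its answers must be rational, with encoding length polynomial in the size of the instance.

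**Corollary 6.4** *The min–max TSP with such an oracle has an $O(\log n/\log\log n)$-approximation algorithm that runs in expected polynomial time. For infinitely many $n$, this matches the integrality gap of its Held–Karp relaxation up to a constant factor.*

**Proof:** Minimize $\max_{d\in\mathcal D}d(x)$ over the Held–Karp polytope by the ellipsoid method, and run Algorithm 1 on $(1-1/n)x$. For the gap, take $x$ from Theorem 4.3 and $\mathcal D=\{d:d(x)\le1\}$. □

A *ring of bandwidth $\rho$* in an undirected capacitated network is a cyclic order of all its nodes, together with a feasible multicommodity flow that sends $\rho$ units between each two consecutive nodes.

**Corollary 6.5** *In a network on $n\ge3$ nodes with rational capacities and minimum cut $\lambda>0$, a ring of bandwidth $\Omega(\lambda\log\log n/\log n)$ can be found in expected polynomial time. For infinitely many $n$, there are networks in which every ring has bandwidth $O(\lambda\log\log n/\log n)$.*

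**Proof:** Let $u$ be the capacity vector. By the Nash-Williams–Tutte theorem, there is a point $z\in P$ with $z\le2u/\lambda$, and it can be found in polynomial time [20, Chapters 50 and 51]. By Theorem 6.3 and Lemma 4.2, the resulting cycle $H$ is routable within $4C_0\beta u/\lambda$. For the second statement, give unit capacities to the graph of Theorem 4.3, so that $u=\lambda x/2$, and apply Lemma 4.2. □

## 7 Constructing the Detours: Reduction to a Sampled Graph

In this section we derive Theorem 5.1 from a statement about a single unweighted tree with chords. The latter is proved in Section 8.

**Theorem 7.1** *Let $n$ be large. Let $\Gamma$ be a multigraph on $m\le2n$ vertices, consisting of a spanning tree $S$ whose edges have length $1$ and a set $M$ of* chords *with lengths $\ell\ge1$.*

1. *The ends of each chord $\varphi$ are joined by a path in $\Gamma-\varphi$, so that the total length of these paths is at most $C\big(L\,\ell(M)+L^2m\big)$.*
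2. *The ends of each chord $\varphi$ are joined by a random marked path in $\Gamma-\varphi$, on which each edge of $\Gamma$ is spread with probability at most $L^{-3}$. Summed over all chords, the expected length of the spread edges is at most $C\beta\big(\ell(M)+L^{0.8}m\big)$, and that of the concentrated edges is at most $C\big(L^{0.6}\ell(M)+L^{1.7}m\big)$.*

We first obtain detours that are short on average for one given length function.

**Lemma 7.2** *For large $n$, every $z\in P$ and all positive lengths $\ell$ on $E$, there are random paths $Q_f$ and $P_f$ that satisfy the first inequality in each of (2), (3) and (4), and*
$$\sum_f z_f\,\ell(g_f)\le CL^2\ell(z),\qquad\sum_f z_f\,\ell(s_f)\le C\beta\,\ell(z),\qquad\sum_f z_f\,\ell(b_f)\le CL^{0.8}\ell(z).$$

**Proof:** We start with $P_f$. Let $\kappa=k-1$. Draw a spanning tree $S$ from any distribution with marginals $z$. Independently, create $\kappa$ labeled copies of each edge $f$, and keep each copy independently with probability $z_f$. Let $M$ be the set of kept copies, and let $\Gamma$ be the disjoint union of $S$ and $M$.

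To apply Theorem 7.1, we measure lengths in units of $\ell(S)/n$. Round the length of each edge of $S$ up to an integer, and subdivide the edge into unit pieces. The result has at most $2n$ vertices. Round the chord lengths that are below $1$ up to $1$.

A path between original vertices contains all or none of the pieces of a tree edge. If it contains them, we give the edge the mark of a uniformly random piece. This does not increase the expected spread or concentrated length, and each edge of $\Gamma$ is still spread with probability at most $L^{-3}$.

In the original units, the bounds of Theorem 7.1 now hold with $m$ replaced by $2\ell(S)$ and with $\ell(M)$ replaced by $\ell(M)+\ell(S)|M|/n$. The expectations of these two quantities are $2\ell(z)$ and at most $2\kappa\,\ell(z)$.

Define $P_f$ as follows. Choose one of the $\kappa$ copies $\varphi$ of $f$ uniformly, sample $\Gamma$ conditioned on $\varphi\in M$, and output the marked path of $\varphi$, viewed as a path in $G$. Since $\Pr[\varphi\in M]=z_f$, the expected total spread length over all chords of $\Gamma$ equals $\kappa\sum_f z_f\,\ell(s_f)$. The same identity holds for the concentrated length and $b_f$. Dividing by $\kappa\ge L^{0.9}$ gives the last two inequalities of the lemma.

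Conditioning on $\varphi\in M$ does not affect the distribution of $\Gamma-\varphi$. So the expected number of copies of an edge $e$ in $\Gamma-\varphi$, including a possible copy in $S$, is at most $(\kappa+1)z_e=kz_e$. The path of $\varphi$ lies in $\Gamma-\varphi$, and hence $b_f(e)\le kz_e$ and $s_f(e)\le L^{-3}kz_e\le z_e/L$.

The paths $Q_f$ are obtained in the same way, with $\kappa=1$ and the first part of Theorem 7.1. □

**Proof: [Theorem 5.1]** Consider all families of distributions $(P_f)_{f\in E}$ that satisfy the first inequalities of (3) and (4). They form a nonempty compact convex set, on which $s_f(e)$ and $b_f(e)$ are linear functions.

Suppose that no member also satisfies the second inequalities of (3) and (4). By the minimax theorem, there are lengths $\ell',\ell''\ge0$ such that every member has
$$\sum_f z_f\left(\frac{\ell'(s_f)}{A\beta}+\frac{\ell''(b_f)}{AL^{0.8}}\right)\ >\ \ell'(z)+\ell''(z).$$
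By compactness, we may perturb these lengths to be positive. Apply Lemma 7.2 to $\ell=\ell'+\ell''$. It yields a member for which the left-hand side is at most $(2C/A)\,\ell(z)$, which is a contradiction if $A\ge2C$.

The same argument, with a single length function, gives (2). □

## 8 Constructing the Detours: One Scale at a Time

It remains to prove Theorem 7.1. Throughout this section, $n$ is large.

### 8.1 Spread Walks in Graphs of Large Girth

A *visit* of a walk is an occurrence of a vertex in it.

**Lemma 8.1** *Let $K=\lceil L^{0.1}\rceil$. Let $D$ be a nonempty graph with at most $2n$ vertices, minimum degree at least $K$ and girth greater than $404$. Then $D$ has an edge $\varphi$ and a random walk in $D-\varphi$, joining the ends of $\varphi$, with the following properties.*

1. *The walk makes at most $C\beta$ visits.*
2. *All but at most $404$ of its visits are labeled spread.*
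3. *Each vertex receives a spread visit with probability at most $L^{-3}$.*

**Proof:** At each vertex, choose $K$ incident edges and turn them into arcs leaving that vertex. An edge may be chosen at both of its ends. Let $N_j(x,y)$ be the number of directed paths with $j$ arcs from $x$ to $y$. Call an integer $j\ge101$ *rich* if
$$N_j(x,y)\ge K^{j/2-50}\qquad\text{for some } x,y.$$
No $j\le202$ is rich, since the girth bound gives $N_j(x,y)\le1$ in that range.

We claim that $t=\lceil3\log(4n)/\log K\rceil$ is rich. Note that $t\le C\beta$ and $101\le t\le L$. Start at any vertex and take $t$ random steps. In each step, choose uniformly among $K-1$ outgoing arcs that do not lead back to the previous vertex.

By the girth bound, this walk cannot return to a vertex within $404$ steps. Moreover, any $101$ consecutive steps are determined by their two endpoints. So, given the past, the probability of being at a specified vertex $101$ steps later is at most $(K-1)^{-101}$. The walk therefore repeats a vertex with probability at most $t^2(K-1)^{-101}\le1/2$. Hence some $x,y$ satisfy
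$$N_t(x,y)\ \ge\ \frac{(K-1)^t}{4n}\ \ge\ \frac{K^{5t/6}}{4n}\ \ge\ K^{t/2},$$
which proves the claim.

Let $j$ be the smallest rich integer, witnessed by $x$ and $y$. Thus $202<j\le t$. Let $\Pi=(\Pi_0,\dots,\Pi_j)$ be a uniformly random directed path with $j$ arcs from $x$ to $y$. If $101\le i\le j-101$, then neither $i$ nor $j-i$ is rich. So every vertex $w$ satisfies
$$\Pr[\Pi_i=w]\ \le\ \frac{N_i(x,w)\,N_{j-i}(w,y)}{N_j(x,y)}\ \le\ K^{-50}. \tag{8}$$
Similarly, since $j-1$ is not rich, each arc is the first arc of $\Pi$ with probability at most $K^{-1/2}\le1/2$.

Let $(x,x')$ be the most likely first arc, whose probability is at least $1/K$, and let $\varphi=\{x,x'\}$. Draw $\Pi'$ as $\Pi$ conditioned on starting with this arc, and $\Pi''$ as $\Pi$ conditioned on not starting with it. Our walk follows $\Pi'$ from $x'$ to $y$, and then follows $\Pi''$ backwards from $y$ to $x$. It avoids $\varphi$, because both paths meet $x$ only at their start.

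Label as spread the visits in positions $101,\dots,j-101$ of $\Pi'$ and of $\Pi''$. At most $404$ visits remain. By (8), a given vertex receives a spread visit with probability at most $t(K+2)K^{-50}\le L^{-3}$. □

### 8.2 The Procedure

We need a standard clustering. Let $H$ be a subgraph of $\Gamma$ containing $S$, and let $\rho>0$. Choose a maximal set of centers with pairwise $H$-distances greater than $\rho$. Assign every vertex to its nearest center, breaking ties by a fixed order of the centers. We call the resulting parts the *$\rho$-cells* of $H$.

Each vertex is joined to its center by a path of $H$ that has length at most $\rho$ and stays inside its cell. Each cell contains the ball of radius $\rho/2$ around its center. As $S$ is a spanning tree with unit lengths, each cell has at least $\min\{m,\rho/2\}$ vertices.

The procedure has two parameters:

- For the first part of Theorem 7.1, we take $h=10L$ and $K=3$.
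- For the second part, we take $h=L^{0.6}$ and $K=\lceil L^{0.1}\rceil$.

It runs in phases $r=1,2,4,\dots$. A chord is *resolved* once it has been given a path. It is *active* in phase $r$ if it is unresolved at the start of the phase and has length at most $r$. Let $H_r$ consist of $S$ and all chords resolved before phase $r$. These graphs increase with $r$, and $H_r$ contains no chord that is active in phase $r$. Phase $r$ has two steps.

1. Resolve every active chord $\varphi$ whose ends are joined in $\Gamma-\varphi$ by a path of length at most $hr$. Use that path, with all its edges marked concentrated.
2. Form the multigraph whose vertices are the $r$-cells of $H_r$ and whose edges are the remaining active chords. While it has a nonempty subgraph $D$ of minimum degree at least $K$, resolve one chord of $D$ as described below, and delete that chord from the multigraph.

The active chords that survive Step 1 have the following property.

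> $(\star)$ Every closed walk in $\Gamma$ that traverses such a chord exactly once has length greater than $hr$.

A cycle with $j$ edges in the multigraph of Step 2 lifts to a closed walk of length at most $3jr$. This includes loops and pairs of parallel edges. By $(\star)$, the multigraph has girth greater than $h/3$.

With the first choice of parameters, Step 2 does nothing. Indeed, a graph with at most $2n$ vertices and minimum degree at least $3$ has a cycle of length at most $2\log_2(2n)+3<10L/3$.

With the second choice, Lemma 8.1 applies to $D$ and provides a chord $\varphi$ and a random walk. Lift this walk to $\Gamma-\varphi$ by crossing each visited cell through its center. Mark as spread the edges used within spread visits and the chords used between two spread visits. Mark all other traversals concentrated. Then erase loops to obtain a marked path.

An edge of $\Gamma$ can be spread only if a cell containing one of its ends, fixed in advance, receives a spread visit. This has probability at most $L^{-3}$. The path has length at most $C\beta r$, and its concentrated part has length at most $404\cdot4r\le hr$.

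Call an active chord of phase $r$ *new* if its length exceeds $r/2$, and *old* otherwise. The old chords are exactly those left over from phase $r/2$. In a phase with $r\ge m$, Step 1 resolves every active chord, because the path in $S$ is short enough. So every chord is eventually resolved, and old chords occur only in phases with $r<2m$. There are at most $2L$ such phases.

At the end of phase $r/2$, the multigraph has no nonempty subgraph of minimum degree at least $K$. By repeatedly removing a vertex of smallest degree, we can assign each old chord of phase $r$ to an *owner*. The owner is a cell of phase $r/2$ that contains one of its ends, and no cell owns more than $K$ chords. These cells are disjoint, have at least $r/4$ vertices each, and have diameter at most $r$ in $H_r$.

In particular, phase $r$ has at most $4Km/r$ old chords. Writing $r_\varphi$ for the phase in which $\varphi$ is resolved, we conclude that
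$$\sum_{\varphi\in M}r_\varphi\ \le\ 2\,\ell(M)+8KLm. \tag{9}$$

### 8.3 Bounding the Spread Length

Inequality (9) is too weak for the spread parts, because each of them costs up to $C\beta r_\varphi$. We improve it by showing that many old chords can be resolved in Step 2 only where balls grow quickly, and that this happens in few phases.

**Lemma 8.2** *With the second choice of parameters, let $O_r$ be the set of old chords resolved in Step 2 of phase $r$. Then $\sum_r r\,|O_r|\le CL^{0.8}m$.*

**Proof:** Let $B_r(x,\rho)$ be the set of vertices within $H_r$-distance $\rho$ of $x$, and let $J=\lfloor L^{0.4}/20\rfloor$. Call a vertex $x$ *expanding* in phase $r$ if
$$|B_{2r}(x,hr)|\ \ge\ 2^{J-1}\,|B_r(x,r)|.$$

Fix $x$ and let $p=\lceil\log_2h\rceil$. The numbers $|B_r(x,r)|$ are nondecreasing in $r$ and lie between $1$ and $m$. If $x$ is expanding in phase $r$, this number grows by a factor of at least $2^{J-1}$ over the next $p$ phases. Grouping the phases by their index modulo $p$, we find that $x$ is expanding in at most
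$$\frac{p\log_2m}{J-1}\ \le\ CL^{0.6}\log L$$
phases.

Let $O'_r$ be the set of chords in $O_r$ whose owner consists entirely of vertices that are expanding in phase $r$. If $X_r$ is the number of such vertices in $\Gamma$, then $|O'_r|\le4KX_r/r$. Therefore
$$\sum_r r\,|O'_r|\ \le\ 4K\sum_rX_r\ \le\ CK\,L^{0.6}(\log L)\,m\ \le\ CL^{0.8}m.$$

Now let $O''_r=O_r\setminus O'_r$ and $R=L^{0.2}r$, and note that $20JR\le hr$. We claim that
$$|O''_r|\le4m/R. \tag{10}$$
Since at most $2L$ phases have old chords, (10) gives $\sum_r r\,|O''_r|\le8L^{0.8}m$, which completes the proof.

To prove (10), choose for each $\varphi\in O''_r$ a non-expanding vertex $x_\varphi$ in its owner, and an end $u_\varphi$ of $\varphi$ in its owner. These two vertices are within $H_r$-distance $r$ of each other.

Consider the multigraph whose vertices are the $R$-cells of $H_r$ and whose edges are the chords of $O''_r$. By $(\star)$, its girth exceeds $hr/(3R)>2J+1$. In particular it has no loops, so if there is only one cell then $O''_r$ is empty. Otherwise, there are at most $2m/R$ cells. If (10) fails, the multigraph therefore has a nonempty subgraph $D$ of minimum degree at least $3$.

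Choose a chord $\varphi$ of $D$ that minimizes $|B_r(x_\varphi,r)|$. Explore $D$ to depth $J$, starting from the cell that contains $u_\varphi$. By the girth bound, we obtain a tree with at least $2^{J-1}$ cells at depth $J-1$. Select one chord from each of these cells to one of its children. No two selected chords meet a common cell.

We first check that the balls $B_r(x_\psi,r)$ of the selected chords $\psi$ are pairwise disjoint. Suppose that the balls of $\psi$ and $\psi'$ meet. Then $u_\psi$ and $u_{\psi'}$ are within $H_r$-distance $4r$, and they lie in different cells of the tree. The tree path between these cells uses between $1$ and $2J$ chords. Lifting it and closing it up in $H_r$ gives a closed walk that traverses each of these chords exactly once. Its length is at most
$$2Jr+(2J+1)\cdot2R+4r\ \le\ 12JR\ \le\ hr,$$
which contradicts $(\star)$.

Next, all chords of $D$ are resolved in phase $r$, so they belong to $H_{2r}$. Following the tree from its root, we see that every vertex of these balls is at $H_{2r}$-distance at most
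$$3r+Jr+(J+1)\cdot2R\ \le\ hr$$
from $x_\varphi$.

Thus $B_{2r}(x_\varphi,hr)$ contains $2^{J-1}$ disjoint sets. By the choice of $\varphi$, each of them has at least $|B_r(x_\varphi,r)|$ vertices. So $x_\varphi$ is expanding, a contradiction. This proves (10). □

**Proof: [Theorem 7.1]** With the first choice of parameters, the path of each chord $\varphi$ has length at most $10L\,r_\varphi$. The first part of the theorem follows from (9).

With the second choice, we have already bounded by $L^{-3}$ the probability that a given edge is spread. The concentrated part of the path of $\varphi$ has length at most $hr_\varphi$. By (9), these lengths sum to at most $C\big(L^{0.6}\ell(M)+L^{1.7}m\big)$.

Only the chords resolved in Step 2 have spread edges, and each such chord $\varphi$ contributes at most $C\beta r_\varphi$. The new chords among them contribute at most $2C\beta\,\ell(M)$ in total. By Lemma 8.2, the old ones contribute at most $C\beta L^{0.8}m$. □
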